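# What Governs the Primary Equation of ASOS: Partial Correlations and a Sharp Threshold at 3+2√2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each E-step of Martens' ASOS algorithm solves a matrix equation by an iteration that he conjectured to converge always. We ask what the rate of this iteration measures, for stable systems with positive definite noise covariances. With one output, it is the largest canonical correlation between past and future given a central window of observations, so the conjecture holds. With several outputs, let $\kappa>1$ bound the dynamic range of the output spectrum. At every lag, the supremum of the rate over systems of arbitrary state dimension is exactly $(\kappa-1)/(2\sqrt\kappa)$, and it is not attained. The conjecture therefore holds throughout this class if and only if $\kappa\le3+2\sqrt2$. An averaged iteration converges whenever $\kappa<9$. Without a restriction on $\kappa$, the equation can be singular at any given lag, already with two states and two outputs.

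## Contents

1. The Question
2. The Primary Equation in the Frequency Domain
3. Proof of Claim 1
4. Proof of Claim 2
5. Proof of Claim 3
6. Proof of Claim 4
7. Solving the Primary Equation

## 1 The Question

A *system* is a stationary real Gaussian model
$$x_{t+1}=Ax_t+\epsilon_t,\qquad y_t=Cx_t+\delta_t,$$
with $N_x$ states, $N_y$ outputs, spectral radius $\rho(A)<1$, and independent white noises of covariances $Q,R\succ0$. A prime denotes transposition without conjugation. The steady-state Kalman filter is given by
$$\Lambda=A(\Lambda-KC\Lambda)A'+Q,\quad S=C\Lambda C'+R,\quad K=\Lambda C'S^{-1},\quad H=A-KCA,$$
where $\Lambda$ is the unique positive definite solution.

Fix the lag $k=k_{lim}\ge0$ and put $n=2k+1$. The ASOS E-step [1] requires the solution of the *primary equation*
$$X=AXH'+H^nX'A'C'K'+G.$$
With $f_1(X)=X-AXH'$ and $f_2(X)=H^nX'A'C'K'$, it reads $X=\mathcal T_kX+f_1^{-1}(G)$, where
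$$\mathcal T_kX=f_1^{-1}f_2(X)=\sum_{j\ge0}A^jH^nX'(A-H)'(H')^j. \tag{1}$$
The solver in the supplement to [1] sums the Neumann series. It converges for every $G$ exactly when $\rho(\mathcal T_k)<1$, and Conjecture 1 of the supplement asserts that this always holds. We call the equation *singular* if $1$ is an eigenvalue of $\mathcal T_k$.

Our question is: **what property of the observed process does $\rho(\mathcal T_k)$ measure, and how large can it be?**

The answer depends only on the output spectrum
$$\Phi(z)=\sum_j\mathrm E[y_{t+j}y_t']z^j=C(I-zA)^{-1}Q(I-zA)^{-*}C'+R,\qquad |z|=1.$$
Define its *dynamic range* and its *anisotropy* by
$$\kappa=\frac{\max_z\lambda_{\max}(\Phi(z))}{\min_z\lambda_{\min}(\Phi(z))},\qquad \chi=\max_z\frac{\lambda_{\max}(\Phi(z))}{\lambda_{\min}(\Phi(z))}.$$
An invertible change of output coordinates leaves $\mathcal T_k$ unchanged, so these may be computed after such a change.

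Claim 1 identifies the rate for one output. Claims 2 and 3 determine its worst case for several outputs. Claim 4 constructs singular equations. Together they give the following table for each fixed $k$. In the last two rows the dimensions are unrestricted.

| Class of systems | $\rho(\mathcal T_k)<1$ throughout the class | Nonsingular throughout the class |
|---|---|---|
| given $N_x,N_y$ | iff $\min(N_x,N_y)=1$ | iff $\min(N_x,N_y)=1$ |
| $\chi\le\chi_0$ | iff $\chi_0=1$ | iff $\chi_0=1$ |
| $\kappa\le\kappa_0$ | iff $\kappa_0\le3+2\sqrt2$ | true if $\kappa_0<9$, false if $\kappa_0\ge301$ |

We do not determine the exact threshold in the last cell.

**Earlier work.** Martens [1] supports his conjecture by practical experience. Belanger and Kakade [2] apply ASOS with many outputs and a short lag. We know of no published proof or counterexample. The solvability criteria of [3] concern equations with two terms in the unknown, whereas the primary equation has three. The Neumann series analysis of [4] takes the spectral radius condition as a hypothesis.

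Canonical correlations of past and future, and bounds for them, were studied by Jewell, Bloomfield and Bartmann [5, 6]. Inoue [7] uses the associated phase function to invert block Toeplitz matrices. Zhu [8] found a comparable loss of invertibility, on passing from scalar to matrix priors, in a different moment problem.

Three ingredients below are classical: the invariance of canonical correlations under inversion of a covariance, the Kantorovich inequality, and power-type test functions for Toeplitz operators with jumps [9].

## 2 The Primary Equation in the Frequency Domain

Put $L=CA$, so that $A-H=KL$, and let
$$W(z)=I+zL(I-zA)^{-1}K,\qquad V(z)=I-zL(I-zH)^{-1}K.$$
We use the standard facts [10] that $\rho(H)<1$, $V=W^{-1}$ and $\Phi=WSW^*$. Write $\Psi=\Phi^{-1}=V^*S^{-1}V$. Direct multiplication gives
$$V(z)L(I-zA)^{-1}=L(I-zH)^{-1}. \tag{2}$$

We work with square-integrable complex $N_y\times N_y$ matrix functions on the unit circle. Integrals are with respect to normalized arc length, and
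$$\langle u,v\rangle=\int\operatorname{tr}(v^*u),\qquad\langle u,v\rangle_\Psi=\langle\Psi u,v\rangle.$$
The *frequencies* of $u$ are the exponents that occur in its Fourier series. Let $\mathcal F$ consist of the functions with frequencies $>k$, and $\mathcal P$ of those with frequencies $<-k$. Let $\Pi$ be the unweighted orthogonal projection onto $\mathcal F$. Both $V^*S^{-1}$ and its inverse have no positive frequencies, so
$$\Pi\Psi w=0\iff\Pi Vw=0. \tag{3}$$

The reflection $u^\vee(z)=u(1/z)'$ is a complex-linear involution. It is unitary for $\langle\cdot,\cdot\rangle$ and exchanges $\mathcal F$ and $\mathcal P$. It satisfies
$$(uv)^\vee=v^\vee u^\vee,\qquad (u^*)^\vee=(u^\vee)^*,\qquad \Psi^\vee=\Psi,\qquad V^\vee=V^*.$$
Define $\mathcal B:\mathcal F\to\mathcal F$ by
$$\langle\mathcal Bu,v\rangle_\Psi=-\langle u^\vee,v\rangle_\Psi\quad\text{for all }v\in\mathcal F. \tag{4}$$
Equivalently, $\mathcal Bu$ is the unique element of $\mathcal F$ with $\Pi\Psi(u^\vee+\mathcal Bu)=0$.

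**Lemma 1.** *The operator $\mathcal B$ has finite rank. It has the same nonzero eigenvalues as $\mathcal T_k$, with the same algebraic multiplicities.*

*Proof.* For $u=\sum_{i\ge0}u_iz^{k+1+i}$ and an $N_y\times N_x$ matrix $U$, set
$$\mathcal Cu=\sum_{i\ge0}u_iK'(H')^i,\qquad \mathcal OU=z^{k+1}L(I-zA)^{-1}H^nU',$$
$$\mathcal DU=\sum_{j\ge0}A^jH^nU'K'(H')^j.$$
For $l\ge1$, the coefficient of $z^l$ in $V$ is $-LH^{l-1}K$. For $j\ge0$, the coefficient of $z^{k+1+j}$ in $Vu^\vee$ is therefore $-\sum_iLH^{n+i+j}Ku_i'$. Hence
$$\Pi Vu^\vee=-z^{k+1}L(I-zH)^{-1}H^n(\mathcal Cu)'. \tag{5}$$
By (2), the right side equals $-V\mathcal{OC}u$. By (3), it follows that $\mathcal B=\mathcal{OC}$.

The definitions also give $\mathcal{CO}U=L\,\mathcal DU$ and $\mathcal T_kX=\mathcal D(LX)$. Exchanging the two factors of a finite-rank product preserves its nonzero eigenvalues and their multiplicities. Applying this twice proves the lemma. □

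In particular, the nonzero eigenvalues depend only on $\Phi$ and $k$. They persist when independent output channels are appended, since an eigenfunction can be padded with zeros.

The next lemma lets us specify examples by their spectra.

**Lemma 2.** *Let $\psi$ be a positive trigonometric polynomial with $\psi(1/z)=\psi(z)$. Let $a$ be a real polynomial with $a(0)=1$ and no zeros in the closed unit disc. Then $\psi/|a|^2$ is the spectrum of a system with one output.*

*Proof.* Let $d$ bound both degrees. Take $A$ of size $d+1$, with first column $(-a_1,\dots,-a_d,0)'$, ones on the superdiagonal, and zeros elsewhere. Take $C=e_1'$. Then
$$\det(I-zA)=a(z),\qquad C(I-zA)^{-1}=(1,z,\dots,z^d)/a(z).$$
For small $\delta>0$, the Fejér–Riesz theorem gives a real polynomial $b$ of degree at most $d$ with $|b|^2=\psi-\delta(d+1)-\delta|a|^2$ on the circle. Identify $b$ with its coefficient vector and take $Q=\delta I+bb'$ and $R=\delta$. □

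Direct sums of these systems realize diagonal spectra.

## 3 Proof of Claim 1

Let $\Xi$ be the conditional covariance operator of the past $(y_t)_{t<-k}$ and the future $(y_t)_{t>k}$, given $y_{-k},\dots,y_k$. We label its blocks by $p$ and $f$. The *partial canonical correlations* are the singular values of $\Xi_{ff}^{-1/2}\Xi_{fp}\Xi_{pp}^{-1/2}$. Let $c_k$ be the largest one.

**Claim 1.** *Every system satisfies $c_k<1$ and $\rho(\mathcal T_k)\le\sqrt\chi\,c_k$. If $N_y=1$, the nonzero eigenvalues of $\mathcal T_k$ are real, and their absolute values are exactly the nonzero partial canonical correlations. In that case $\rho(\mathcal T_k)=c_k$.*

*Proof.* The covariance operator of $(y_t)$ is multiplication by $\Phi$ on vector-valued functions. Since $\Xi$ is a Schur complement of this operator, $\Xi^{-1}$ is the compression of $\Psi$ to the indices $|t|>k$. The off-diagonal blocks of $\Xi^{-1}\Xi=I$ give
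$$\Xi_{fp}\Xi_{pp}^{-1}=-\Psi_{ff}^{-1}\Psi_{fp},\qquad \Xi_{pf}\Xi_{ff}^{-1}=-\Psi_{pp}^{-1}\Psi_{pf}.$$
Multiplying these, the nonzero squared correlations are the nonzero eigenvalues of
$$\Psi_{ff}^{-1}\Psi_{fp}\Psi_{pp}^{-1}\Psi_{pf}. \tag{6}$$
Thus $c_k$ is the best constant in
$$|\langle p,u\rangle_\Psi|\le c_k\|p\|_\Psi\|u\|_\Psi,\qquad p\in\mathcal P,\ u\in\mathcal F. \tag{7}$$
The passage from vector to matrix functions is made column by column.

Let $\psi_0$ be the least eigenvalue of $\Psi$ on the circle. Then $\langle p,u\rangle_\Psi=\langle(\Psi-\psi_0)p,u\rangle$ and $0\preceq\Psi-\psi_0\preceq(1-1/\kappa)\Psi$. The Cauchy–Schwarz inequality gives $c_k\le1-1/\kappa<1$.

The matrices $\Psi(z)$ and $\Psi(1/z)$ have the same eigenvalues, so
$$\|u^\vee\|_\Psi^2\le\int\lambda_{\max}(\Psi)\operatorname{tr}(u^*u)\le\chi\|u\|_\Psi^2.$$
With (4) and (7), this gives $\|\mathcal Bu\|_\Psi\le\sqrt\chi\,c_k\|u\|_\Psi$. Lemma 1 yields the bound.

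If $N_y=1$, reflection commutes with multiplication by $\Psi$. Then (4) shows that $\mathcal B$ is self-adjoint for $\langle\cdot,\cdot\rangle_\Psi$. Squaring $\mathcal Bu=-\Psi_{ff}^{-1}\Psi_{fp}u^\vee$ shows that $\mathcal B^2$ is the operator (6). □

For one output, the rate therefore measures how far the process is from being Markov of order $2k+1$.

## 4 Proof of Claim 2

Put
$$\xi(\kappa)=\frac{\kappa-1}{2\sqrt\kappa},\qquad \eta(\kappa)=\max\Big\{\frac{\kappa-1}{\kappa+1},\ \frac{\sqrt\kappa-1}2\Big\}.$$
If $\kappa=1$, then $\Psi$ is constant and $\mathcal B=0$.

**Claim 2.** *For every system with $\kappa>1$ and every $k$, each eigenvalue $\mu$ of $\mathcal T_k$ satisfies*
$$|\mu|<\xi(\kappa)\qquad\text{and}\qquad\frac{(\operatorname{Re}\mu)^2}{\eta(\kappa)^2}+\frac{(\operatorname{Im}\mu)^2}{\xi(\kappa)^2}\le1.$$
*In particular, $\rho(\mathcal T_k)<1$ whenever $\kappa\le3+2\sqrt2$.*

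*Proof.* Assume $\mu\ne0$, and rescale so that $I\preceq\Psi\preceq\kappa I$. Choose $u$ with $\mathcal Bu=\mu u$ and $\|u\|=1$. Put $p=u^\vee$ and $\alpha=\langle\Psi u,u\rangle$. Then $p$ is a unit vector orthogonal to $u$, and (4) gives
$$\langle\Psi p,u\rangle=-\alpha\mu. \tag{8}$$

*The radius.* By orthogonality, $\alpha|\mu|=|\langle p,(\Psi-\alpha)u\rangle|\le\|(\Psi-\alpha)u\|$. The Kantorovich computation gives
$$\|(\Psi-\alpha)u\|^2=(\kappa-\alpha)(\alpha-1)-\langle(\kappa-\Psi)(\Psi-1)u,u\rangle\le(\kappa-\alpha)(\alpha-1)\le\xi^2\alpha^2.$$
So $|\mu|\le\xi$.

*Strictness.* Suppose $|\mu|=\xi$. Equality above implies that, almost everywhere,
$$(\Psi-\alpha)u=\beta p,\qquad(\kappa-\Psi)(\Psi-1)u=0,$$
for some constant $\beta\ne0$. The integrable function $\beta u^*p=u^*(\Psi-\alpha)u$ is Hermitian at almost every point, yet has only negative frequencies. Hence $u^*p=0$. Reflecting this identity gives $up^*=0$.

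The second relation gives $(\Psi-\alpha)^2u=b_1(\Psi-\alpha)u+b_0u$ for constants $b_0,b_1$. Multiplying on the left by $u^*$ yields $|\beta|^2p^*p=b_0u^*u$. Multiplying on the right by $p^*$ then yields $p^*pp^*=0$. Thus $p=0$, a contradiction.

*The ellipse.* Let $\Psi_\ell$ and $\Psi_r$ denote left and right multiplication by $\Psi$. These operators are self-adjoint, commute, and have spectra in $[1,\kappa]$. Reflection exchanges them, so (8) gives
$$\langle\Psi_rp,u\rangle=-\alpha\bar\mu,\qquad\langle\Psi_rp,p\rangle=\alpha.$$
Put $\gamma=2+2\eta$. For $s,t\in[1,\kappa]$ we have
$$|s-t|\le2\xi\sqrt{st},\qquad|s+t-\gamma|\le2\eta\sqrt{st}. \tag{9}$$
The first inequality is immediate, as is $s+t+2\eta\sqrt{st}\ge\gamma$. It remains to check $s+t-2\eta\sqrt{st}\le\gamma$. The left side is convex, so the corners suffice. The corner $(1,1)$ is trivial. The corners $(\kappa,\kappa)$ and $(1,\kappa)$ give exactly the two lower bounds that define $\eta$.

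For real $\theta$, let $M=e^{-i\theta}\Psi_\ell+e^{i\theta}\Psi_r-\gamma\cos\theta$. Then
$$\langle Mp,u\rangle=-2\alpha\operatorname{Re}(e^{-i\theta}\mu).$$
By (9) and the joint spectral theorem,
$$\|\Psi_\ell^{-1/2}M\Psi_r^{-1/2}\|\le2\sqrt{\eta^2\cos^2\theta+\xi^2\sin^2\theta}.$$
Since $\|\Psi_r^{1/2}p\|^2=\|\Psi_\ell^{1/2}u\|^2=\alpha$, we obtain
$$\operatorname{Re}(e^{-i\theta}\mu)\le\sqrt{\eta^2\cos^2\theta+\xi^2\sin^2\theta}\quad\text{for every }\theta.$$
The right side is the support function of the stated ellipse.

Finally, $\xi(\kappa)\le1$ exactly when $\sqrt\kappa\le1+\sqrt2$. □

## 5 Proof of Claim 3

**Claim 3.** *Fix $k\ge0$, $N_y\ge2$ and $\kappa_0>1$. Over systems with $N_y$ outputs, any number of states, and $\kappa\le\kappa_0$,*
$$\sup\rho(\mathcal T_k)=\frac{\kappa_0-1}{2\sqrt{\kappa_0}}.$$
*Thus, for every $\kappa_0>3+2\sqrt2$ and every lag, some system in this class has $\rho(\mathcal T_k)>1$.*

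*Proof.* Claim 2 gives the upper bound. For the lower bound we use two independent channels with complementary spectra. Any further channels can be unit white noise.

Let $\tau=(\kappa_0-1)/(\kappa_0+1)$. Let $s$ be a real trigonometric polynomial with $s(1/z)=s(z)$ and $|s|\le1$. By the Fejér–Riesz theorem and Lemma 2, some system has
$$\Psi=I+\tau sZ,\qquad Z=\operatorname{diag}(1,-1).$$
Its dynamic range is at most $(1+\tau)/(1-\tau)=\kappa_0$.

Since $\Psi$ is diagonal, the off-diagonal functions in $\mathcal F$ form a subspace invariant under $\mathcal B$. For $u,v$ in this subspace,
$$\langle\mathcal Bu,v\rangle_\Psi=-\tau\langle sZu^\vee,v\rangle,\qquad (sZv)^\vee=-sZv^\vee.$$
So the restriction of $\mathcal B$ is skew-adjoint for $\langle\cdot,\cdot\rangle_\Psi$, and its spectral radius equals its norm.

Take scalar functions $g,h$ with frequencies $>k$. Testing with $u=h\,e_2e_1'$ and $v=g\,e_1e_2'$ gives
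$$\rho(\mathcal T_k)\ge\frac{\tau\left|\int s\,h^\vee\bar g\right|}{\left(\int(1+\tau s)|g|^2\right)^{1/2}\left(\int(1-\tau s)|h^\vee|^2\right)^{1/2}}. \tag{10}$$

We first evaluate the right side at the jump function $s_0(z)=\operatorname{sgn}\operatorname{Re}z$. Using principal branches, take
$$g=z^{k+1}(1+iz)^{-\zeta},\qquad h=z^{k+1}(1-iz)^{-\zeta},\qquad\zeta=\tfrac12-\varepsilon+i\beta,$$
where $\varepsilon>0$ and $e^{2\pi\beta}=(1-\tau)/(1+\tau)$. Both functions lie in $z^{k+1}$ times the Hardy space of the disc, because $\operatorname{Re}\zeta<\frac12$.

On the circle, write $1+iz=re^{i\theta}$ with $|\theta|<\pi/2$. Then $1-i/z=re^{-i\theta}$, and
$$|g|^2=r^{2\varepsilon-1}e^{2\beta\theta},\qquad|h^\vee|^2=r^{2\varepsilon-1}e^{-2\beta\theta},$$
$$h^\vee\bar g=z^{-2k-2}r^{2\varepsilon-1}e^{i(1-2\varepsilon)\theta}.$$

Let $I_\varepsilon=\int r^{2\varepsilon-1}$. As $\varepsilon\to0$, the probability density $r^{2\varepsilon-1}/I_\varepsilon$ concentrates at $z=i$, with half its mass on each side. On either side, $\theta\to s_0\pi/2$ as $z\to i$. It follows that
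$$I_\varepsilon^{-1}\Big|\int s_0h^\vee\bar g\Big|\to1.$$
Each integral in the denominator of (10), divided by $I_\varepsilon$, tends to
$$\tfrac12\big[(1+\tau)e^{\pi\beta}+(1-\tau)e^{-\pi\beta}\big]=\sqrt{1-\tau^2}.$$
The quotient therefore tends to $\tau/\sqrt{1-\tau^2}=\xi(\kappa_0)$.

Now fix a small $\varepsilon$ and let $s$ run through the Fejér means of $s_0$. These are admissible choices of $s$, and they converge to $s_0$ almost everywhere. By dominated convergence, all three integrals in (10) converge to their values at $s_0$. □

## 6 Proof of Claim 4

**Claim 4.** *Fix $k\ge0$. If $\min(N_x,N_y)=1$, then $\rho(\mathcal T_k)<1$. On the other hand, each of the following classes contains a system whose primary equation is singular:*

- *(a) systems with two independent output channels and $\chi\le\chi_0$, for any given $\chi_0>1$;*
- *(b) systems of any given dimensions $N_x,N_y\ge2$;*
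- *(c) systems with $N_x=N_y=3$, $\rho(A)=0$ and $\rho(H)<\varepsilon$, for any given $\varepsilon>0$.*

*In class (c), $\rho(\mathcal T_k)$ is also unbounded.*

For a fixed system, (1) shows that $\mathcal T_k\to0$ as $k\to\infty$. Part (c) shows that no sufficient lag can be chosen from the dimensions and upper bounds on $\rho(A)$ and $\rho(H)$ alone.

**Lemma 3.** *Let $w_1,w_2$ be real polynomials with no zeros in the closed unit disc and with orthogonal coefficient vectors. Any system with spectrum*
$$\operatorname{diag}\big(|w_1(z^{k+1})|^2,\ |w_2(z^{k+1})|^2\big)$$
*has a singular primary equation at lag $k$.*

*Proof.* Evaluate both polynomials at $z^{k+1}$ and set
$$Y=\begin{pmatrix}0&w_1\bar w_2\\ \bar w_1w_2&0\end{pmatrix}.$$
By orthogonality, the frequencies of $Y$ are nonzero multiples of $k+1$. Also $Y^\vee=Y$. Therefore $Y=u+u^\vee$ with $u=\Pi Y\ne0$.

The nonzero entries of $\Psi Y$ are $\bar w_2/\bar w_1$ and $\bar w_1/\bar w_2$, which have no positive frequencies. Thus $\Pi\Psi(u^\vee+u)=0$, that is, $\mathcal Bu=u$. □

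For example, take $w_{1,2}=4\pm5z+3z^2$. All zeros have modulus $\sqrt{4/3}$, and $16-25+9=0$. Both spectra range over $[23/48,144]$, so $\kappa<301$. Each channel alone satisfies the conjecture by Claim 1, but the pair makes the equation singular.

*Proof of Claim 4.* The case $N_y=1$ is Claim 1. If $N_x=1$, then $A=a$ and $H=h$ are numbers in $(-1,1)$. In this case $\mathcal T_k=h^n(a-h)/(1-ah)$, which has modulus less than one.

*Part (a).* Put $\beta=\pi^{-1}\log\chi_0$ and $r=\tanh(\pi/\beta)$. The function $\exp(\beta\arctan(rz))$ has real Taylor coefficients and is analytic beyond the closed disc. It is positive at $z=1$ and equals $-1$ at $z=i$. Since $|\operatorname{Re}\arctan|<\pi/4$ in the open disc, its squared modulus lies between $\chi_0^{-1/2}$ and $\chi_0^{1/2}$.

A sufficiently long Taylor polynomial $E$ therefore satisfies
$$\chi_0^{-1}<|E|^2<\chi_0\ \text{ on the closed disc},\qquad\operatorname{Re}E(1)>0>\operatorname{Re}E(i).$$
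Choose two positive even trigonometric polynomials, one concentrated near $1$ and the other near $\pm i$. Some convex combination $\psi$ of them has $\int\psi\operatorname{Re}E=0$. By symmetry, $\int\psi E=0$.

Factor $\psi=|w_2|^2$, with $w_2$ real and zero-free in the closed disc. Set $w_1=w_2E$. Then $\int w_1\bar w_2=0$, and Lemmas 2 and 3 give a singular example with $\chi\le\chi_0$.

*A family for parts (b) and (c).* Let $A$ be stable, and let $F$ be diagonal with $0\prec F\prec I$ and $AFA'\prec I$. Set
$$C=I,\qquad Q=I-AFA',\qquad R=F(I-F)^{-1}.$$
Substitution in the filter equations gives $\Lambda=I$, $K=I-F$ and $H=FA$.

It suffices to find such a pair with $\det(I-\mathcal T_k)<0$. Indeed, replacing $A$ by $tA$ for $0\le t\le1$ preserves the constraints. The determinant is continuous in $t$ and equals $1$ at $t=0$, so it vanishes for some $t$.

We compute at the boundary point $F=q\,e_1e_1'$, where $0<q<1$ and $q\|Ae_1\|^2<1$. Put $\ell'=q\,e_1'A$ and $h=qA_{11}$, and assume $0<h<1$. Then $H=e_1\ell'$ and $\ell'H=h\ell'$, so (1) becomes
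$$\mathcal T_kX=h^{2k}\sum_{j\ge0}A^je_1\,\big[H^j(A-H)X\ell\big]'.$$
This depends on $X$ only through $X\ell$. Moreover,
$$(\mathcal T_kX)\ell=h^{2k}(I-hA)^{-1}e_1\;\ell'(A-hI)X\ell.$$
The induced map on $X\ell$ has rank at most one. Hence $\mathcal T_k$ has at most one nonzero eigenvalue, counted with multiplicity, namely
$$\mu=q\,h^{2k}\,[\varphi(A)]_{11},\qquad\varphi(w)=\frac{w(w-h)}{1-hw}. \tag{11}$$
If $\mu>1$, then $\det(I-\mathcal T_k)=1-\mu<0$. Replacing the zero diagonal entries of $F$ by small positive numbers gives a genuine system and preserves this inequality.

*Part (b).* For $a,h\in(0,1)$, take $q=h^{3/2}$, $c=h^{-1/2}-a$, and
$$A=aI+\begin{pmatrix}c&-c^2/\delta\\ \delta&-c\end{pmatrix}.$$
The second summand is nilpotent, so $\rho(A)=a$. We have $qA_{11}=h$. Also $q\|Ae_1\|^2=h^{1/2}+q\delta^2<1$ for small $\delta>0$.

Formula (11) gives $\mu=h^{2k+3/2}\big(\varphi(a)+c\,\tfrac{d\varphi}{dw}(a)\big)$. As $a\to1$, this tends to
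$$h^{2k+3/2}\Big(1+\frac{2(h^{-1/2}-1)}{1-h}\Big),$$
which in turn tends to $2$ as $h\to1$. So $\mu>1$ for suitable $a$ and $h$. For larger dimensions, append unobserved states and independent white outputs, and use Lemma 1.

*Part (c).* Take $q=h<\min(\varepsilon,\frac12)$. For a real number $m$, define $A$ on a basis of $\mathbb R^3$ by
$$e_1\mapsto e_1+e_2\mapsto me_1+e_3\mapsto0.$$
Then $A^3=0$, $A_{11}=1$, $(A^2)_{11}=m$ and $q\|Ae_1\|^2=2h<1$. Since $\varphi(A)=-hA+(1-h^2)A^2$, formula (11) gives
$$\mu=h^{2k+1}\big((1-h^2)m-h\big).$$
This is arbitrarily large for large $m$, while $\rho(H)=h$. A sufficiently small perturbation of $F$ keeps $\rho(\mathcal T_k)$ large and $\rho(H)<\varepsilon$. The subsequent scaling of $A$ keeps $\rho(A)=0$ and does not increase $\rho(H)$. □

## 7 Solving the Primary Equation

We first check that singularity affects the right-hand sides that ASOS actually forms. Write $r_j=(y,y)_j$ for the lagged data statistics, with $r_{-j}=r_j'$. When the end-point terms are omitted, the recursions in Algorithm 2 of the supplement to [1] produce
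$$G=gK',\qquad g=\sum_{|j|\le k}H^{k-j}Kr_j. \tag{12}$$

**Lemma 4.** *Suppose the primary equation is singular. Then, with $G$ as in (12), it has no solution for all $(r_0,\dots,r_k)$ outside a proper linear subspace.*

*Proof.* Let $\mathcal S$ be the space of matrix trigonometric polynomials $D=D^\vee$ with real coefficients and degree at most $k$. Define $\mathcal M:\mathcal S\to\mathcal S$ by retaining the frequencies $|j|\le k$ of $WDW^*$.

Suppose $Y=Y^\vee$ has real coefficients and $\Pi VY=0$. Then $VYV^*$ has no frequencies above $k$ and is invariant under reflection. Hence it belongs to $\mathcal S$.

Apply this to $Y=u+u^\vee$, where $u\ne0$ has real coefficients and $\mathcal Bu=u$. We obtain a nonzero element of the kernel of $\mathcal M$. So $\mathcal M$ is not onto.

Now suppose a real matrix $X$ solves the equation, and put $d=\sum_{|j|\le k}r_jz^j$. Let
$$b=g+H^n(LX)',\qquad u=z^{k+1}L(I-zA)^{-1}b.$$
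Then $X=\sum_jA^jbK'(H')^j$, so $\mathcal Cu=LX$. Expanding $V$ gives $\Pi Vd=-z^{k+1}L(I-zH)^{-1}g$. Together with (2) and (5), this yields $\Pi V(u+d+u^\vee)=0$. Therefore $d$ lies in the range of $\mathcal M$. □

For $3+2\sqrt2<\kappa<9$ the original solver can diverge, but Claim 2 provides a repair. It still costs one Sylvester solve per step.

**Algorithm 1** Averaged iteration for the primary equation

1. **Input:** $A,C,K,H,G,k$
2. $X:=0$
3. **repeat**
4. $\quad$ solve $Y=AYH'+H^{2k+1}X'A'C'K'+G$ for $Y$
5. $\quad X:=(X+Y)/2$
6. **until** $X$ has converged

**Claim 5.** *For every system with $\kappa<9$ and every $k$, the primary equation has a unique solution for each $G$, and Algorithm 1 converges to it geometrically.*

*Proof.* For $\kappa<9$ we have $\eta<1$ and $\xi<4/3$. By Claim 2, each eigenvalue $\mu=x+iy$ of $\mathcal T_k$ satisfies $x^2+\frac9{16}y^2<1$. In particular $\mu\ne1$, so the solution exists and is unique. Moreover,
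$$|1+\mu|^2<(1+x)^2+\tfrac{16}9(1-x^2)=4-\tfrac19(1-x)(11-7x)<4.$$
Each step multiplies the error by $(I+\mathcal T_k)/2$, whose spectral radius is therefore less than one. □
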